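# Minimax rates for deep learning of decision boundaries under $\theta_\infty$-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax excess risk for learning a classifier with $\alpha$-Hölder decision boundaries in dimension $d$ from a $\theta_\infty$-weakly dependent process. Suppose that the coefficients at lag $r$ are $\mathcal O(r^{1-\gamma})$, with $\gamma\ge1$. The rate is then the i.i.d. one, with the complexity exponent $\rho=(d-1)/\alpha$ replaced by $\rho+(\gamma^*/\gamma-1)_+$, where $\gamma^*=2-(d-1)/\max(\alpha,d)$. Under the usual assumption of bounded coefficients ($\gamma=1$), the rate is $n^{-\min\{1/2,\,1/(1+\rho+1/d)\}}$ under every Tsybakov noise condition. Fast rates are thus impossible, even with noiseless labels. The optimal rate for piecewise smooth targets and general Lipschitz losses is also obtained. Penalized deep neural networks attain these rates adaptively in the smoothness. The upper bounds rest on a Bernstein inequality with an isoperimetric variance term.

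*Keywords:* Deep neural networks, weak dependence, classification, minimax rate, Bernstein inequality.

## 1 Introduction

Deep neural networks (DNNs) are known to learn discontinuous targets well from independent and identically distributed (i.i.d.) data; see [8] for piecewise smooth regression and [12] for classification with smooth decision boundaries. The benchmark rates go back to [13] and [19]. They are governed by $\rho=(d-1)/\alpha$, where $\alpha$ is the smoothness of the boundaries, and they approach $n^{-1}$ for very smooth boundaries and low noise. We ask what becomes of these rates when the observations are only weakly dependent.

Let $Z_1,\dots,Z_n$ be observed from a stationary process $Z_t=(X_t,Y_t)$. For a loss $\ell$ and a predictor $h$, write
$$R(h)=\mathbb E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \mathcal E(h)=R(h)-R(h^*),$$
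where the target $h^*$ minimizes $R$.

Kengne and Wade [9] proposed this framework as a common setting for regression and classification by penalized DNNs. They assume that the $\theta_\infty$-coefficients of Rio [15] are bounded, and state a rate close to $n^{-1/3}$ for very smooth targets. Under the same assumption, Alquier, Li and Wintenberger [2] obtained the rate $n^{-1/2}$ for parametric families of Lipschitz predictors. Their fast rates require $\phi$-mixing.

Later optimality results for DNNs [1, 10, 11] use mixing or Bernstein-type assumptions strong enough to recover the i.i.d. rates. For $\mathcal C$-mixing coefficients of order $r^{-\gamma}$, the analysis in [11] requires $\gamma>2$ and replaces $n$ by $n^{(\gamma-2)/(\gamma+1)}$. Upper bounds for classification under $\beta$-mixing are given in [4]. Bernstein inequalities for a single regular function of a non-mixing process are given in [7, 20].

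These works do not say what can be learned about a decision boundary under $\theta_\infty$-dependence. The coefficients control only Lipschitz functions, and a classifier is discontinuous. We show that the optimal rates change, and we identify them. Set
$$\rho=\frac{d-1}{\alpha},\qquad \gamma^*=2-\frac{d-1}{\alpha\vee d},\qquad \rho_\gamma=\rho+\Big(\frac{\gamma^*}{\gamma}-1\Big)_+, \tag{1.1}$$
where $\gamma\ge 1$ measures the decay of the coefficients. The case $\gamma=1$ is the dependence assumption of [2, 9]. For $\alpha\ge1$ and inputs with a bounded density, we obtain the following results.

(i) **Minimax rate of classification.** With noise exponent $q\in[0,\infty]$, the minimax excess risk is, up to logarithms,
$$r_n(\alpha)=n^{-\min\left\{\frac1{1+\rho_\gamma},\ \frac{q+1}{q+2+q\rho_\gamma}\right\}}. \tag{1.2}$$
For $q>0$, the i.i.d. exponent is attainable if and only if $\gamma\ge\gamma^*$. For $\gamma=1$, noiseless classification is as hard as classification with no noise condition.

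(ii) **General loss functions.** For targets that are $s$-smooth between $\alpha$-smooth boundaries, every Lipschitz loss admits, up to logarithms, the rate
$$r_n(\alpha,s)=n^{-\min\left\{\frac12,\ \frac sd,\ \frac1{1+\rho_\gamma}\right\}}. \tag{1.3}$$
This rate is optimal for the $L_1$ loss.

(iii) **An isoperimetric Bernstein inequality.** For $\gamma=1$, many disjoint sets of total mass $v$, each with a small boundary, have a total variance of order $v^{1-1/d}$ at most, in place of the i.i.d. value $v$. This is the source of the term $1/d$ in the rates.

To our knowledge, the exponent $\rho_\gamma$ is new in both the upper and the lower bounds.

Section 2 gives the notations and assumptions, and Section 3 defines the estimator. Section 4 contains the generalization bounds and Section 5 the minimax results. Examples are given in Section 6 and proofs in Section 7.

## 2 Notations and assumptions

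Let $d\ge2$, $\mathcal X=[0,1]^d$, $\mathcal Y=[-1,1]$ and $\mathcal Z=\mathcal X\times\mathcal Y$, with the maximum norm $|\cdot|$. A predictor is a Borel map $\mathcal X\to\mathcal Y$. Denote by $\pi$ the law of $Z_0$, by $P_n$ the empirical measure, and by $\mathcal F_t$ the $\sigma$-field generated by $(Z_i)_{i\le t}$. We write $Qg=\int g\,dQ$.

The Wasserstein distance $W(Q,\pi)$ is the minimum of $\int|z-z'|\,d\Gamma$ over the couplings $\Gamma$ of $\pi$ and $Q$. It equals the supremum of $Qg-\pi g$ over 1-Lipschitz functions $g$.

**Definition 2.1** ([5, 15]). For $k,r\ge1$, set
$$\theta_{\infty,k}(r)=\sup\big\|\mathbb E[g(Z_{j_1},\dots,Z_{j_k})\mid\mathcal F_0]-\mathbb E\, g(Z_{j_1},\dots,Z_{j_k})\big\|_\infty .$$
The supremum is over $r\le j_1<\dots<j_k$ and over functions with $|g(z)-g(z')|\le\sum_i|z_i-z_i'|$. As in [2, 9], there is no division by $k$.

We use the following assumptions.

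- **(A1)** The loss $\ell:\mathcal Y^2\to[0,1]$ is 1-Lipschitz in each argument. Any nonnegative Lipschitz loss satisfies this after rescaling.
- **(A2)** $X_0$ has a density bounded by a constant $\bar p\ge2$.
- **(A3)** The process is stationary and ergodic, and $\theta_{\infty,k}(r)\le\mathcal C r^{1-\gamma}$ for all $k,r\ge1$, where $\mathcal C>0$ and $\gamma\ge1$.
- **(A4)** (Classification.) $Y_0\in\{-1,1\}$, $\ell(y',y)=|y'-y|/2$, and $\mathbb P(|\mathbb E[Y_0|X_0]|<t)\le(C_0t)^q$ for all $t>0$, where $C_0\ge1$.

For $q=0$, the noise condition in (A4) is void. For $q=\infty$, it means $|\mathbb E[Y_0|X_0]|\ge1/C_0$, and exponents involving $q$ are read as limits. The loss in (A4) is half the hinge loss, and equals the 0–1 loss for predictors with values in $\{-1,1\}$. Moreover,
$$\mathcal E(h)=\tfrac12\mathbb E\big[|\mathbb E[Y_0|X_0]|\,|h-h^*|(X_0)\big], \tag{2.1}$$
so the 0–1 excess risk of $\operatorname{sign}h$ is at most $2\mathcal E(h)$.

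Fix $\mathcal K\ge1$, an integer $M\ge1$, and an arbitrarily large $\bar\alpha\ge d$. Throughout, $\alpha\in[1,\bar\alpha]$ and $s\in(0,\bar\alpha]$. Put $k=\lceil s\rceil-1$. The Hölder ball $\mathcal C^{s,\mathcal K}$ consists of the functions on a unit cube whose derivatives of order at most $k$ are bounded by $\mathcal K$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $\mathcal K$.

**Definition 2.2** (see [8, 12]). The class $\mathcal P(\alpha,s)$ consists of the predictors
$$h(x)=f_{\omega(x)}(x),\qquad \omega(x)=\big(\mathbf 1\{x_{i_j}\le b_j(x_{-i_j})\}\big)_{j\le M}.$$
Here $i_j\in\{1,\dots,d\}$, $b_j\in\mathcal C^{\alpha,\mathcal K}$, and each $f_\omega:\mathcal X\to\mathcal Y$, $\omega\in\{0,1\}^M$, lies in $\mathcal C^{s,\mathcal K}$. The subclass in which every $f_\omega$ is a constant $\pm1$ is denoted by $\mathcal P(\alpha)$. For such a representation, set
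$$T(h,\delta)=\bigcup_{j\le M}\{x\in\mathcal X:|x_{i_j}-b_j(x_{-i_j})|\le\delta\}.$$

Constants in $\lesssim$ and $\asymp$, and those denoted by $C$, depend neither on $n$ nor on the process within the assumptions. In the generalization bounds they are also uniform in $\alpha$ and $s$. All statements are for $n$ large enough, and $\tilde n=n/(\log n)^3$.

## 3 Deep Neural Networks

Let $\sigma(x)=\max(x,0)$. A DNN of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. Let $\mathcal H_n$ be the set of DNNs $\mathcal X\to\mathcal Y$ with depth at most $L_n$, width at most $N_n$ and parameters bounded by $B_n$. We only require that $L_n/\log n$, $N_n/n$ and $B_n/n$ tend to infinity.

Since networks are continuous, we enlarge the classes of Definition 2.2 slightly. Let $\mathcal P_n(\alpha,s)$ be the set of predictors $\tilde h$ such that, for some $h\in\mathcal P(\alpha,s)$,
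$$|\tilde h-h|\le n^{-s/d}\quad\text{outside }T(h,n^{-1/(1+\rho)}).$$
Let $\mathcal P_n(\alpha)$ be the set of predictors that equal some $h\in\mathcal P(\alpha)$ outside this strip. Thus $\mathcal P_n(\alpha)\subset\mathcal P_n(\alpha,d/2)$. The symbol $\xi$ stands for $\alpha$ in classification and for $(\alpha,s)$ with a general loss.

**Lemma 3.1.** *For every $h\in\mathcal P(\xi)$, there is $h^\circ\in\mathcal H_n\cap\mathcal P_n(\xi)$ with $\int_{\mathcal X}|h^\circ-h|\lesssim r_n(\xi)$.*

Let $\Xi$ be any set of candidate values of $\xi$. Define the penalty
$$J_n(h)=(\log n)^6\inf\{r_n(\xi):\xi\in\Xi,\ h\in\mathcal P_n(\xi)\},\qquad\inf\emptyset=\infty.$$
The penalized DNN estimator is any measurable $\widehat h_n\in\mathcal H_n$ satisfying
$$\widehat R_n(\widehat h_n)+J_n(\widehat h_n)\le\inf_{h\in\mathcal H_n}\big[\widehat R_n(h)+J_n(h)\big]+\frac1n. \tag{3.1}$$
The penalty acts on the shape of the fitted function rather than on its number of weights. Remark 4.3 explains why.

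## 4 Generalization bounds under $\theta_\infty$-weak dependence

Fix a constant $D\ge1$ and set $\operatorname{osc}_rg(z)=\sup_{|z'-z|<r}|g(z')-g(z)|$. For $a\in(0,1]$, call a Borel function $g:\mathcal Z\to[-1,1]$ *$a$-regular* if
$$\pi(\operatorname{osc}_rg)\le D(ar+r^d)\quad\text{for all }r>0.$$
For the indicator of a small set, $a$ plays the role of its surface area. For $\gamma\in[1,2]$, define
$$\Phi_a(v)=v^\beta+a^{1/\gamma}v^{2-2/\gamma},\qquad\beta=\min\Big\{1,\ 2-\frac{d+1}{d\gamma}\Big\}.$$
This function is concave and nondecreasing, and $\Phi_a(cv)\le c\,\Phi_a(v)$ for $c\ge1$.

**Theorem 4.1.** *Assume (A3) with $\gamma\in[1,2]$. Let $\mathcal D$ be a deterministic set of at most $n^D$ Borel functions $\mathcal Z\to[-1,1]$. With probability at least $1-1/n$, the following holds for all $a\in(0,1]$ and $v\in[1/n,1]$. If $g_1,\dots,g_K$ are distinct $a$-regular elements of $\mathcal D$, and $\bar g=\sum_c|g_c|$ satisfies $\bar g\le1$ and $\pi\bar g\le v$, then*
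$$\sum_{c=1}^K|P_ng_c-\pi g_c|\lesssim\sqrt\Delta+\frac\Delta v,\qquad\Delta=\frac{K\Phi_a(v)}{\tilde n}.$$

With $v$ in place of $\Phi_a(v)$, this has the form of the i.i.d. Bernstein bound. The proof uses the fact that the $K$ functions share a single transport budget, so they cannot all have their worst variance at once.

**Theorem 4.2.** *Assume (A1)–(A3). With probability at least $1-1/n$, the following bounds hold for all smoothness indices simultaneously.*

**(i)** *For all $h\in\mathcal P_n(\alpha,s)$, we have $|\widehat R_n(h)-R(h)|\lesssim(\log n)^3\,r_n(\alpha,s)$.*

**(ii)** *Let $h_i\in\mathcal P_n(\alpha_i)$ for $i=1,2$, and compute $\rho_\gamma$ at $\alpha=\alpha_1\wedge\alpha_2$. If $\rho_\gamma<1$, then*
$$|(\widehat R_n-R)(h_1)-(\widehat R_n-R)(h_2)|\lesssim\log n\,\sqrt{v^{1-\rho_\gamma}/\tilde n},$$
*where $v=\max\{\frac12\mathbb E|h_1-h_2|(X_0),\ \tilde n^{-1/(1+\rho_\gamma)}\}$.*

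**Remark 4.3.** Sparsity alone gives no generalization bound under (A3). Let $\Lambda^k$ be the $k$-th iterate of the tent map, as in [18], and set $\varphi(x)=2\Lambda^k(x_1)-1$. This network has $\mathcal O(k)$ bounded weights. For $X$ uniform, the laws $P_\pm$ of $(X,\pm\operatorname{sign}\varphi(X))$ satisfy $W(P_+,P_-)\le2^{-k}$.

Apply Lemma 7.2 below to these two laws, with equal weights, $m=n^2$ and a suitable $k\asymp\log n$. The resulting process satisfies (A3), and $R\equiv1/2$ for the loss in (A4). With probability at least $1-1/n$, the whole sample comes from one of the two laws. Hence $\min_\pm\widehat R_n(\pm\varphi)\to1/4$ in probability. In particular, the bound of [9, Theorem 4.1] needs an additional factor involving the Lipschitz constants of the networks. We do not use that result.

## 5 Minimax rates of the excess risk

Below, infima are over all estimators $\tilde h_n$ based on $Z_1,\dots,Z_n$.

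**Theorem 5.1.** *Let $\mathcal M(\alpha)$ be the set of processes that satisfy (A2)–(A4) and have a target $h^*\in\mathcal P(\alpha)$. If $\alpha\in\Xi$, then*
$$r_n(\alpha)\lesssim\inf_{\tilde h_n}\sup_{\mathcal M(\alpha)}\mathbb E\,\mathcal E(\tilde h_n)\le\sup_{\mathcal M(\alpha)}\mathbb E\,\mathcal E(\widehat h_n)\lesssim(\log n)^6\,r_n(\alpha).$$
*The lower bound remains true if the density of $X_0$ must lie between $1/2$ and $2$.*

**Theorem 5.2.** *Let $\ell$ satisfy (A1). Let $\mathcal M(\alpha,s)$ be the set of processes that satisfy (A2) and (A3) and have a target $h^*\in\mathcal P(\alpha,s)$. If $(\alpha,s)\in\Xi$, then*
$$\sup_{\mathcal M(\alpha,s)}\mathbb E\,\mathcal E(\widehat h_n)\lesssim(\log n)^6\,r_n(\alpha,s).$$
*For $\ell(y',y)=|y'-y|/2$, we also have $\inf_{\tilde h_n}\sup_{\mathcal M(\alpha,s)}\mathbb E\,\mathcal E(\tilde h_n)\gtrsim r_n(\alpha,s)$.*

Since $\rho_1=\max\{1,\rho+1/d\}$, the case of bounded coefficients takes a simple form.

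**Corollary 5.3.** *Let $\gamma=1$. For every $q\in[0,\infty]$, the minimax rate of classification is, up to logarithms,*
$$n^{-1/2}\quad\text{if }\alpha\ge d,\qquad n^{-\frac{\alpha}{\alpha+d-1+\alpha/d}}\quad\text{if }1\le\alpha\le d .$$
*The lower bound already holds for noiseless labels $Y_t=h^*(X_t)$.*

When $\gamma=1$, the estimator (3.1) needs neither the smoothness nor $q$. When the smoothness is known, one can take $\Xi=\{\xi\}$, and the estimator then needs neither $\gamma$ nor $q$.

The noiseless lower bound $n^{-1/(1+\rho_\gamma)}$ holds, with the same proof, whenever $\ell(y,y)=0$ and $\inf_{y'}[\ell(y',1)+\ell(y',-1)]>0$. This includes the quadratic and Huber losses. The boundary term $n^{-\alpha/(\alpha+d-1)}$ of [8] is therefore unattainable for $\gamma<\gamma^*$.

We have not optimized the logarithms, and we make no claim about computing (3.1). The lower bounds concern general pairs $(X_t,Y_t)$, without the additional constraint that $X_t$ consists of lagged values of $Y_t$.

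## 6 Application to causal processes

Let $Z_t=H(\zeta_t,\zeta_{t-1},\dots)$, where the innovations are i.i.d. and bounded, and $|H(\zeta)-H(\zeta')|\le\sum_{j\ge0}a_j|\zeta_j-\zeta_j'|$. Such a process need not be strongly mixing. Replacing $(\zeta_t)_{t\le0}$ by an independent copy gives
$$\theta_{\infty,k}(r)\lesssim\sum_{j\ge r}ja_j .$$
So (A3) holds with $\gamma=1$ if $\sum_j ja_j<\infty$, and with $\gamma>1$ if $a_j\lesssim j^{-\gamma-1}$.

For example, the loss $(1-y'y)/2$ has the target $\operatorname{sign}\mathbb E[Y_0|X_0]$. If this target lies in $\mathcal P(\alpha)$ and (A2) holds, Theorem 5.2 applies with $s=d/2$.

The following table compares minimax rates for noiseless classification.

| $(d,\alpha)$ | i.i.d. data | bounded coefficients | $\gamma^*$ |
|---|---|---|---|
| $(2,1)$ | $n^{-1/2}$ | $n^{-2/5}$ | $3/2$ |
| $(2,2)$ | $n^{-2/3}$ | $n^{-1/2}$ | $3/2$ |
| $(2,4)$ | $n^{-4/5}$ | $n^{-1/2}$ | $7/4$ |
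| $(3,2)$ | $n^{-1/2}$ | $n^{-3/7}$ | $4/3$ |

## 7 Proofs of the main results

### 7.1 Proof of Lemma 3.1

We use [16, Theorem 5]: a function in $\mathcal C^{s,\mathcal K}$ on $[0,1]^k$ can be approximated uniformly within $\varepsilon$ by a ReLU network of depth $\mathcal O(\log(1/\varepsilon))$, width $\mathcal O(\varepsilon^{-k/s})$ and parameters bounded by 1.

Let $\varepsilon=n^{-1/(1+\rho)}$. Choose networks $\tilde b_j$ within $\varepsilon/2$ of $b_j$. Choose networks $\tilde f_\omega$, clipped to $[-1,1]$, within $n^{-s/d}$ of $f_\omega$; constants are represented exactly. Let $\chi_j$ be $\frac12+(\tilde b_j-x_{i_j})/\varepsilon$, clipped to $[0,1]$, and let $D_\omega=\sum_j|\chi_j-\omega_j|$.

Outside $T(h,\varepsilon)$, we have $D_\omega(x)=0$ if $\omega=\omega(x)$, and $D_\omega(x)\ge1$ otherwise. Let $h^\circ$ be
$$\sum_\omega\big[\sigma(\tilde f_\omega-D_\omega)-\sigma(-\tilde f_\omega-D_\omega)\big],$$
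clipped to $[-1,1]$. It equals $\tilde f_{\omega(x)}(x)$ outside the strip, whose volume is $\mathcal O(\varepsilon)=\mathcal O(r_n(\xi))$. Its depth is $\mathcal O(\log n)$, and its width and parameters are $\mathcal O(n)$. ∎

### 7.2 Proof of Theorem 4.1

We start with a deterministic lemma. For a single indicator, its first step is the usual smoothing argument, as in [6].

**Lemma 7.1.** *Let $g_1,\dots,g_K$ be $a$-regular with $\bar g\le1$. If $Q$ is a probability measure with $W(Q,\pi)\lesssim m^{-\gamma}$ for some $m\ge1$, then*
$$m\sum_c(Qg_c-\pi g_c)^2\lesssim\Phi_a(Q\bar g+\pi\bar g).$$

*Proof.* Let $\Gamma$ be an optimal coupling of $\pi$ and $Q$, and set
$$W_c=\int|z-z'|\,\big(|g_c(z)|+|g_c(z')|\big)\,d\Gamma .$$
Then $\sum_cW_c\le2W(Q,\pi)$. Separating $|z-z'|<r$ from $|z-z'|\ge r$ gives
$$|Qg_c-\pi g_c|\le D(ar+r^d)+W_c/r .$$
Take $r=\min\{(W_c/a)^{1/2},W_c^{1/(d+1)}\}$, or let $r\to0$ if $W_c=0$. This yields
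$$(Qg_c-\pi g_c)^2\lesssim aW_c+W_c^{2d/(d+1)}.$$
Since $2d/(d+1)\ge1$, the sum over $c$ is $\lesssim am^{-\gamma}+m^{-2d\gamma/(d+1)}$. It is also at most $u^2$, where $u=Q\bar g+\pi\bar g\le2$. Hence
$$\sum_c(Qg_c-\pi g_c)^2\lesssim\min\{u^2,am^{-\gamma}\}+\min\{u^2,m^{-2d\gamma/(d+1)}\}.$$
Apply $\min\{x,y\}\le x^{1-p}y^p$, with $p=1/\gamma$ for the first term and $p=(d+1)/(2d\gamma)$ for the second. ∎

**Step 1: a dyadic martingale decomposition.** The decomposition is in the spirit of [14]. Let $n'=2^{\bar l}\in[n,2n)$. Put $\mu_t=\delta_{Z_t}$ for $t\le n$ and $\mu_t=\pi$ for $n<t\le n'$. For $0\le l\le\bar l$ and $m=2^l$, let $\mathcal G_{l,k}=\mathcal F_{(k-1)m+1}$. Define the random probability measures
$$Q_{l,k}=\frac1m\sum_{(k-1)m<t\le km}\mathbb E[\mu_t\mid\mathcal G_{l,k-1}],\qquad\bar Q_l=\frac m{n'}\sum_{k=1}^{n'/m}Q_{l,k}.$$
Also set $\bar Q_{-1}=\frac1{n'}\sum_t\mu_t$, so that $P_n-\pi=\frac{n'}n(\bar Q_{-1}-\pi)$.

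All lags in $Q_{l,k}$ are at least $m$. Apply (A3) to the functions $\sum_ig(z_i)$, with $g$ in a countable dense set of 1-Lipschitz functions. We obtain $W(Q_{l,k},\pi)\le\mathcal Cm^{-\gamma}$ almost surely.

Let $Q'_{0,k}=\mu_k$, and let $Q'_{l,k}=\frac12(Q_{l-1,2k-1}+Q_{l-1,2k})$ for $l\ge1$. Then $W(Q'_{l,k},\pi)\lesssim m^{-\gamma}$; for $l=0$ this holds because $\mathcal Z$ is bounded. The average of $Q'_{l,k}$ over $k$ is $\bar Q_{l-1}$. For $l\ge1$,
$$\mathcal G_{l,k-1}\subset\mathcal G_{l-1,2k-2}\subset\mathcal G_{l-1,2k-1}=\mathcal G_{l,k}.$$
So, for every $l\ge0$, $Q'_{l,k}$ is $\mathcal G_{l,k}$-measurable and $\mathbb E[Q'_{l,k}\mid\mathcal G_{l,k-1}]=Q_{l,k}$. Thus $d_{l,k}(g)=Q'_{l,k}g-Q_{l,k}g$ is a martingale difference sequence in $k$, and
$$\bar Q_{l-1}g-\bar Q_lg=\frac m{n'}\sum_kd_{l,k}(g). \tag{7.1}$$

**Step 2: a self-normalized inequality.** Set
$$V_l(g)=\sum_k\big(d_{l,k}(g)^2+\mathbb E[d_{l,k}(g)^2\mid\mathcal G_{l,k-1}]\big).$$
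As in [3], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give
$$\mathbb E\exp\Big(\lambda\sum_kd_{l,k}(g)-\frac{\lambda^2}2V_l(g)\Big)\le1\qquad(\lambda\in\mathbb R).$$
By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\Big|\sum_kd_{l,k}(g)\Big|\le\frac{C\log n}\lambda+\frac\lambda2V_l(g). \tag{7.2}$$
This holds for all $l$, all elements of $\mathcal D$ and their absolute values, and all powers of two $\lambda\in[n^{-D-3},n^{D+3}]$. We work on this event.

**Step 3: summing the variances.** Take $g_1,\dots,g_K$, $a$ and $v$ as in the theorem. There are finitely many families, and by continuity it suffices to treat rational $a$, so null sets cause no difficulty. Put
$$\bar v=\max\Big\{v,\ \max_{-1\le l\le\bar l}\bar Q_l\bar g\Big\}\in[1/n,1].$$
Write $Q,Q'$ for $Q_{l,k},Q'_{l,k}$. We have
$$d_{l,k}(g)^2\le2(Q'g-\pi g)^2+2(Qg-\pi g)^2.$$
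By Lemma 7.1 and the conditional Jensen inequality, the $k$-th term of $\sum_cV_l(g_c)$ is
$$\lesssim m^{-1}\big[\Phi_a(Q'\bar g+\pi\bar g)+\Phi_a(Q\bar g+\pi\bar g)\big].$$
A second use of concavity, in the average over $k$, gives $\sum_cV_l(g_c)\lesssim n'm^{-2}\Phi_a(\bar v)$.

Sum (7.2) over $c$, with $\lambda$ within a factor of two of $m\sqrt{K\log n/(n'\Phi_a(\bar v))}$. This value lies in the allowed range. By (7.1),
$$\sum_c|\bar Q_{l-1}g_c-\bar Q_lg_c|\lesssim\sqrt{K\Phi_a(\bar v)\log n/n}.$$
The same bound holds for $\sum_c|\bar Q_{\bar l}g_c-\pi g_c|$, by Lemma 7.1 with $m=n'$ and the Cauchy–Schwarz inequality. Summing over the levels and using $\Phi_a(\bar v)\le(\bar v/v)\Phi_a(v)$, we obtain
$$\max_{-1\le l\le\bar l}\ \sum_c|\bar Q_lg_c-\pi g_c|\lesssim\sqrt{\Delta\bar v/v}. \tag{7.3}$$

**Step 4: bounding $\bar v$.** The functions $|g_c|$ are also $a$-regular and have the same $\bar g$, so (7.3) holds for them too. Therefore $\bar v\le v+C\sqrt{\Delta\bar v/v}$, which gives $\bar v\lesssim v+\Delta/v$. Substituting this in (7.3) and taking $l=-1$ proves the theorem. ∎

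### 7.3 Proof of Theorem 4.2

Since $\gamma^*<2$, we may assume $\gamma\le2$. The proof combines chaining with a decomposition over dyadic cubes; see [17] for such decompositions with i.i.d. data. Cubes are taken half-open, except on the boundary of $\mathcal X$, so that those of a given side partition $\mathcal X$. Set
$$v_0=\tilde n^{-1/(1+\rho_\gamma)},\qquad e_n(v)=\sqrt{v^{1-\rho_\gamma}/\tilde n}.$$
Then $e_n(v_0)=v_0$, and $e_n(v)\lesssim v$ for $v\gtrsim v_0$.

**Step 1: the set $\mathcal D$.** Let $\mathcal Q$ be the set of polynomials of degree at most $\bar\alpha$ whose coefficients are multiples of $1/n$ bounded by a large constant. They are uniformly Lipschitz on the unit cube. A *model function* is a function on $\mathcal Z$ of one of three kinds:

- the function $0$;
- $\ell(f_{\omega(x)}(x),y)$, formed as in Definition 2.2 with all $b_j$ and $f_\omega$ in $\mathcal Q$, the $f_\omega$ being clipped to $[-1,1]$;
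- the indicator of $\bigcup_j\{|x_{i_j}-b_j(x_{-i_j})|\le\delta\}$, where $b_j\in\mathcal Q$ and $\delta\le1$ is a multiple of $1/n$.

Let $\mathcal D$ consist of the functions $g=t^{-1}\mathbf 1_I(x)(G_1-G_2)$ with $|g|\le1$. Here $G_1,G_2$ are model functions, $I$ is a dyadic cube of side $w\ge1/n$, and $t\in[1/n,n]$ is a power of two. The set $\mathcal D$ has at most $n^C$ elements and does not depend on $(\alpha,s)$. Each of its elements satisfies
$$\pi(\operatorname{osc}_rg)\lesssim(w^{d-1}+w^d/t)\,r+r^d. \tag{7.4}$$

Indeed, if $r\ge w$, the oscillation vanishes for $x$ outside a cube of side $3r$. Suppose that $r<w$. Consider the points within $r$ of $\partial I$, and the points of $I$ within $Cr$ of one of the at most $4M$ Lipschitz graphs involved. Together they have volume $\mathcal O(w^{d-1}r)$. Elsewhere, the oscillation is $\mathcal O(r/t)$ in $I$ and zero outside $I$. Now (7.4) follows from (A2).

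We work on the event of Theorem 4.1 for this set $\mathcal D$, with $D$ large enough.

**Step 2: functions supported near hypersurfaces.** Let $u_0$ be the largest dyadic side with $u_0^\alpha\le v_0$, and let $u_0\le u\le w\le1$ be dyadic sides. Suppose that $g$ vanishes outside $\mathcal O(w^{1-d})$ dyadic cubes of side $w$, and equals a difference of model functions on each of them. We claim that
$$\pi|g|\lesssim u^\alpha\quad\Longrightarrow\quad|P_ng-\pi g|\lesssim e_n(u^\alpha). \tag{7.5}$$

Divide the restrictions of $g$ to these cubes by a large constant $t$. By (7.4), they are $w^{d-1}$-regular. Apply Theorem 4.1 with $v=u^\alpha$. Since $w^{1-d}\le v^{-\rho}$,
$$K\Phi_{w^{d-1}}(v)\lesssim v^{\beta-\rho}+v^{2-2/\gamma-\rho(1-1/\gamma)}\le2v^{1-\rho_\gamma}.$$
The last inequality holds because $\gamma^*=\max\{1+1/d,\,2-\rho\}$, which gives
$$1-\rho_\gamma=\min\{\beta-\rho,\ 2-2/\gamma-\rho(1-1/\gamma)\}. \tag{7.6}$$
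Thus $\Delta\lesssim e_n(v)^2$. As $e_n(v)\lesssim v$, the claim follows.

**Step 3: proof of (i).** Let $\tilde h\in\mathcal P_n(\alpha,s)$, with associated $h\in\mathcal P(\alpha,s)$, and put $s'=s\wedge(d/2)$. Let $w_0$ be the largest dyadic side not exceeding $\tilde n^{-1/d}$. Since $\alpha(1+\rho_\gamma)\ge d$, we have $w_0\le u_0$.

On each dyadic cube of side $u\ge u_0$, replace $b_j$ by a Taylor polynomial rounded into $\mathcal Q$. Call the result $b_{j,u}$, and let $\omega_u$ be the corresponding map $\omega$. Define $f_{\omega,w}$ in the same way for $w\ge w_0$, with clipping. Then
$$\|b_{j,u}-b_j\|_\infty\lesssim u^\alpha,\qquad\|f_{\omega,w}-f_\omega\|_\infty\lesssim w^{s'}.$$
In particular, $\omega_u=\omega$ outside $T(h,Cu^\alpha)$. This strip has mass $\mathcal O(u^\alpha)$. It meets $\mathcal O(w^{1-d})$ cubes of any side $w\ge u$, because $\alpha\ge1$ and the $b_j$ are Lipschitz.

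Set $g_{u,w}(x,y)=\ell(f_{\omega_u(x),w}(x),y)$. With sums over dyadic sides,
$$g_{u_0,w_0}=g_{1,1}+\sum_{u_0\le u<1}(g_{u,2u}-g_{2u,2u})+\sum_{w_0\le u<1}(g_{u\vee u_0,u}-g_{u\vee u_0,2u}). \tag{7.7}$$
We bound the deviation $|P_n-\pi|$ of each term.

By (7.5), $g_{1,1}$ contributes $\mathcal O(\tilde n^{-1/2})$. Again by (7.5), a term of the first sum contributes $\mathcal O(e_n(u^\alpha))$, which is $\mathcal O(v_0\vee\tilde n^{-1/2})$ because $e_n$ is monotone.

A term of the second sum is uniformly $\mathcal O(u^{s'})$. Split it over the $u^{-d}$ cubes of side $u$ and divide by $t\asymp u^{s'}$. By (7.4), the resulting functions are 1-regular. Apply Theorem 4.1 with $v=1$, so that $\Delta\le2u^{-d}/\tilde n\lesssim1$. The contribution of this term is
$$\lesssim u^{s'-d/2}\,\tilde n^{-1/2}\lesssim\tilde n^{-s'/d}.$$

Finally, choose a sufficiently large $\delta\asymp v_0$ that is a multiple of $1/n$, and let $T'=\bigcup_j\{|x_{i_j}-b_{j,u_0}(x_{-i_j})|\le\delta\}$. Then
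$$|\ell(\tilde h(x),y)-g_{u_0,w_0}(x,y)|\le C\tilde n^{-s'/d}+\mathbf 1_{T'}(x). \tag{7.8}$$
Since $T'\subset T(h,Cv_0)$, we have $\pi\mathbf 1_{T'}\lesssim v_0$, and (7.5) gives $P_n\mathbf 1_{T'}\lesssim v_0$.

There are $\mathcal O(\log n)$ terms in (7.7). The total deviation is therefore
$$\lesssim\log n\,(v_0+\tilde n^{-s'/d})\lesssim(\log n)^3\,r_n(\alpha,s).$$

**Step 4: proof of (ii).** Let $\bar h_i\in\mathcal P(\alpha_i)$ be associated with $h_i$. Step 3 applies to both with $\alpha=\alpha_1\wedge\alpha_2$. The constants $f_\omega$ are represented exactly, so the second sum in (7.7) and the first term in (7.8) disappear. Write $g^{(i)}_u$ for the approximation at side $u$.

Let $u\ge u_0$ be the largest dyadic side with $u^\alpha\le v$. The function $e_n$ is now increasing. Chaining from $u$ down to $u_0$ shows that $\ell(h_i(x),y)-g_u^{(i)}(x,y)$ has deviation $\mathcal O(e_n(v)\log n)$. Its $L^1(\pi)$ norm is $\mathcal O(v)$, since it is supported in $T(\bar h_i,Cu^\alpha)$. It remains to treat $g=g_u^{(1)}-g_u^{(2)}$, which satisfies $\pi|g|\lesssim v$.

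Starting from $\mathcal X$, split every dyadic cube that meets $T(\bar h_1,Cu^\alpha)\cup T(\bar h_2,Cu^\alpha)$, and stop at side $u$. The final partition has $\mathcal O(w^{1-d})$ cubes of each side $w\ge u$. A cube of side $w>u$ in this partition misses both strips, so both maps $\omega_u$ are constant on it. Hence $g$ is a difference of model functions on every cube of the partition. Apply (7.5) to the part of $g$ carried by the cubes of each side $w$, and sum over the $\mathcal O(\log n)$ sides. ∎

### 7.4 Proof of the upper bounds in Theorems 5.1 and 5.2

Take $h^\circ$ from Lemma 3.1, applied to $h^*$. Then $\mathcal E(h^\circ)\lesssim r_n(\xi)$ and $J_n(h^\circ)\le(\log n)^6r_n(\xi)$. Choose $\hat\xi\in\Xi$ such that $\widehat h_n\in\mathcal P_n(\hat\xi)$ and $(\log n)^6r_n(\hat\xi)\le2J_n(\widehat h_n)$. By (3.1),
$$\mathcal E(\widehat h_n)+J_n(\widehat h_n)\le C(\log n)^6r_n(\xi)+U,\qquad U=|(\widehat R_n-R)(\widehat h_n)-(\widehat R_n-R)(h^\circ)|.$$
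It suffices to show that, on the event of Theorem 4.2,
$$U\le\tfrac12\mathcal E(\widehat h_n)+C(\log n)^5\big(r_n(\hat\xi)+r_n(\xi)\big). \tag{7.9}$$
Indeed, the term in $\hat\xi$ is then absorbed by $J_n(\widehat h_n)$. The complement of the event adds at most $1/n$ to the expectation.

For Theorem 5.2, (7.9) follows from Theorem 4.2(i).

For Theorem 5.1, compute $\rho_\gamma$ at $\alpha'=\hat\alpha\wedge\alpha$. If $\rho_\gamma\ge1$, use Theorem 4.2(i) with $s=d/2$. By (7.6), $\rho_\gamma$ is nonincreasing in the smoothness, so $U\lesssim(\log n)^3r_n(\alpha')$.

Suppose that $\rho_\gamma<1$. By (2.1) and (A4), for every $t>0$,
$$\mathcal E(h)\ge t\big(\tfrac12\mathbb E|h-h^*|(X_0)-(C_0t)^q\big).$$
Optimizing in $t$ gives $\mathbb E|h-h^*|(X_0)\lesssim\mathcal E(h)^{q/(q+1)}$; this also holds for $q=0$ and $q=\infty$. Put $p=\frac{q(1-\rho_\gamma)}{2(q+1)}\le\frac12$. Theorem 4.2(ii) yields
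$$U\lesssim\Big(\frac{(\log n)^5}n\Big)^{1/2}\big(\mathcal E(\widehat h_n)+\mathcal E(h^\circ)\big)^p+(\log n)^4\,n^{-1/(1+\rho_\gamma)}.$$
Now use $Ax^p\le x/2+CA^{1/(1-p)}$. Since $\frac1{2(1-p)}=\frac{q+1}{q+2+q\rho_\gamma}$, this proves (7.9). ∎

### 7.5 Proof of the lower bounds

The hard processes avoid a thin strip around the boundary, except for one cell at a time. That cell receives a long run of observations taken from a nearby reservoir. Moving them costs little in Wasserstein distance, and the whole run reveals only one label.

**Lemma 7.2.** *Let $(P_e)_{e\in E}$ be a finite family of laws on $\mathcal Z$, with pairwise Wasserstein distances at most $w$. Let $\nu$ be a law on $E$ and let $m\ge1$. Let $(S_t)$ be the stationary chain that, at each step, is redrawn from $\nu$ with probability $1/m$ and otherwise stays put. Given $(S_t)$, let the $Z_t$ be independent with laws $P_{S_t}$. Then $(Z_t)$ is stationary and ergodic, its marginal law is $\sum_e\nu(e)P_e$, and*
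$$\theta_{\infty,k}(r)\le c_\gamma\,w\,m^\gamma r^{1-\gamma},\qquad c_\gamma=\sup_{x>0}x^{\gamma-1}e^{-x}.$$

*Proof.* For $g$ as in Definition 2.1, the integral $\int g\,d(P_{e_1}\otimes\dots\otimes P_{e_k})$ changes by at most $w$ when one $e_i$ is changed. Two copies of the chain, started at time 0 and driven by the same redraws, differ at time $t$ with probability at most $(1-1/m)^t$.

Both expectations in Definition 2.1 are mixtures of expectations given $S_0$. Hence
$$\theta_{\infty,k}(r)\le w\sum_{t\ge r}(1-1/m)^t\le wme^{-r/m}\le c_\gamma wm^\gamma r^{1-\gamma}.$$
The same coupling shows that the process is mixing, and therefore ergodic. ∎

**Step 1: the cells.** Write $x=(x',x_d)$. Let $u=1/(2k)$ for a large integer $k$. Divide $[1/4,3/4]^{d-1}$ into $K=k^{d-1}$ cubes of side $u$, with centres $c_j$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(-1/2,1/2)^{d-1}$. Put $\varphi_j(x')=cu^\alpha\varphi((x'-c_j)/u)$.

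For a small constant $c>0$ and all $\tau\in\{-1,1\}^K$, the function $b_\tau=\frac12+\sum_j\tau_j\varphi_j$ lies in $\mathcal C^{\alpha,\mathcal K}$. Let $h_\tau\in\mathcal P(\alpha)$ equal $1$ where $x_d\le b_\tau(x')$ and $-1$ elsewhere. The cells
$$V_j=\{x:|x_d-\tfrac12|<\varphi_j(x')\}$$
are disjoint and have a common volume $v/K$, where $v\asymp u^\alpha$. Thus $K\asymp v^{-\rho}$. We have $h_\tau=\tau_j$ on $V_j$. Outside the cells, $h_\tau$ equals $h_0=\operatorname{sign}(\frac12-x_d)$ almost everywhere.

**Step 2: the reservoirs.** Let $\lambda_1=u^{\min(1,\alpha/d)-1}$ and $\lambda_2=2K\lambda_1^{1-d}$. For $y=\pm1$, let $V_{j,y}$ be the image of $V_j$ under the affine map
$$(x',x_d)\mapsto\Big(c_j+\lambda_1(x'-c_j),\ \tfrac12+\lambda_2(x_d-\tfrac12)-y(\lambda_2+1)cu^\alpha\Big).$$
Its Jacobian is $2K$, so $V_{j,y}$ has volume $2v$. On $V_{j,y}$ we have $y(\frac12-x_d)>cu^\alpha$. This set therefore misses all the cells, and $h_0=y$ on it.

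If $\alpha\ge d$, the map moves the points of $V_j$ only vertically, by $\mathcal O(u^{\alpha-d+1})$. If $\alpha<d$, it moves them by $\mathcal O(u^{\alpha/d})$ in every coordinate. In both cases, the displacement is $\mathcal O(v^{\gamma^*-1})$. In particular, $V_{j,y}\subset\mathcal X$ for large $k$.

Let $\mathcal U_A$ denote the uniform law on a set $A$. Let $\mu$ be the law of $(X,h_0(X))$, with $X$ uniform outside the cells. Define
$$P_{j,y}=\mu+v\,(\mathcal U_{V_j}-\mathcal U_{V_{j,y}})\otimes\delta_y .$$
The measure $v\,\mathcal U_{V_{j,y}}$ has density $1/2$ on $V_{j,y}$, so $P_{j,y}$ is a probability measure. It does not depend on $\tau$. Transport along the affine map gives $W(P_{j,y},\mu)\lesssim v^{\gamma^*}$.

**Step 3: the processes.** For $\eta\in(0,1]$, set $\nu_\tau(j,y)=(1+\eta\tau_jy)/(2K)$.

If $\gamma\le\gamma^*$, apply Lemma 7.2 to $(P_{j,y})$ and $\nu_\tau$, with $m=c_1v^{-\gamma^*/\gamma}$. For a small constant $c_1$, the process satisfies (A3); also $m\ge1$ for large $k$.

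If $\gamma>\gamma^*$, take i.i.d. observations with law
$$(1-v)\mu+v\sum_{j,y}\nu_\tau(j,y)\,\mathcal U_{V_j}\otimes\delta_y .$$

In both cases, the density of $X_0$ equals 1 on the cells and lies in $[1/2,2]$ elsewhere. Moreover, $\mathbb E[Y_0|X_0]$ equals $\eta\tau_j$ on $V_j$ and $h_0$ outside the cells. So the target is $h_\tau$, and (A4) holds whenever $\eta=1$ or $v\le\eta^q$.

**Step 4: Assouad's argument.** Let $\tau$ and $\tau'$ differ in one coordinate. The Hellinger affinity $\sum\sqrt{\nu_\tau\nu_{\tau'}}$ equals $1-(1-\sqrt{1-\eta^2})/K$, which is at least $1-\eta^2/K$.

If $\gamma\le\gamma^*$, the sample is generated from $S_1$, the redraw times and the redrawn states, by a kernel that does not depend on $\tau$. The law of the redraw times does not depend on $\tau$ either, and the expected number of drawn states is at most $1+n/m$. Affinity cannot decrease under a kernel, so the two sample laws have affinity at least $1-(1+n/m)\eta^2/K$.

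If $\gamma>\gamma^*$, the affinity is at least $1-nv\eta^2/K$.

Note that $1+\rho_\gamma=\rho+\max\{1,\gamma^*/\gamma\}$. In both cases, the affinity is therefore at least $1/2$, provided that $K\ge4$ and
$$n\eta^2v^{1+\rho_\gamma}\le c_2 \tag{7.10}$$
for a small constant $c_2$. Le Cam's inequality then gives $\int\min(d\mathbb P_\tau,d\mathbb P_{\tau'})\ge1/8$.

By (2.1), the excess risk of $h$ under $\tau$ is at least $\sum_j\frac\eta2\int_{V_j}|h-\tau_j|$. The two values of the $j$-th term, for $\tau_j=\pm1$, add up to $\eta v/K$. Averaging over $\tau$, we obtain for every estimator
$$\max_\tau\mathbb E_\tau\,\mathcal E(\tilde h_n)\ge\eta v/16 .$$

It remains to choose the parameters subject to (7.10).

- For any $q$, take $\eta=1$ and $v\asymp n^{-1/(1+\rho_\gamma)}$. The labels are noiseless, and the bound is of order $n^{-1/(1+\rho_\gamma)}$.
- For $0<q<\infty$, take $\eta=v^{1/q}$ and $v\asymp n^{-q/(q+2+q\rho_\gamma)}$. The bound is of order $n^{-(q+1)/(q+2+q\rho_\gamma)}$.
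- For $q=0$, take $v$ a small constant and $\eta\asymp n^{-1/2}$. The bound is of order $n^{-1/2}$.

This proves Theorem 5.1 and Corollary 5.3.

**Step 5: the $L_1$ loss.** Since $\mathcal P(\alpha)\subset\mathcal P(\alpha,s)$, the case $q=0$ gives the terms $n^{-1/2}$ and $n^{-1/(1+\rho_\gamma)}$ in Theorem 5.2.

For the remaining term, take i.i.d. uniform inputs and $Y_t=f_\tau(X_t)$. Here $f_\tau\in\mathcal C^{s,\mathcal K}$ is a sum of bumps of height $cu^s$ and signs $\tau_j$, one on each cube of a grid of side $u$, where $2n\le u^{-d}\lesssim n$. A given cube contains no observation with probability at least $1/2$, and on that event the sample does not depend on its sign. The averaging argument of Step 4 gives a lower bound of order $u^s\asymp n^{-s/d}$. This proves Theorem 5.2. ∎
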